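# Time-varying slopes with interactive fixed effects and feedback: how many dates are lost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear panel regressions with $r$ interactive fixed effects, predetermined regressors and slopes that change arbitrarily over $T$ dates. The $n$ units are i.i.d. with sub-Gaussian observations. The slopes and the second moments of the fixed effects are bounded. The regressors are nondegenerate and have canonical correlation at most $\rho<1$ with their past. We assume no factor structure in the regressors, no factor strength and no mixing.

For fixed $r$, $\rho>0$ and $\log T=n^{o(1)}$, the path of slopes can be estimated at the rate $\sqrt{n^{-1}\log T}$ outside an unknown set of about $r\log n/\log(1/\rho)$ dates. This count is minimax sharp, including its leading constant. If the errors are serially uncorrelated and orthogonal to the loadings, the sharp count is half as large. When $\rho=0$ and $m$ is a fixed multiple of $2r$, the minimax size of the $m$-th largest error is $n^{-1/2+r/m}$, up to a factor $\sqrt{\log T}$.

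The optimal estimators solve nonconvex problems. Linear programs that do not use $r$ come within logarithmic factors of the rate and of the count. If $T$ grows polynomially in $n$ and two further moment conditions hold, a corrected estimator has asymptotically normal $t$-statistics at all but a vanishing fraction of dates.

**Key words:** time-varying coefficients, interactive fixed effects, sequential exogeneity, weak factors, minimax rates

## 1 Introduction

Many empirical questions concern the dates at which an economic relationship changes. A panel offers a fresh cross section at each date, so one may hope to answer them without a model for the changes. The obstacle is that unobserved characteristics also have effects that move over time. A change in the effect of investment on growth, for instance, can be confused with a change in the return to institutions. Matters are worse when investment responds to past growth.

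We ask how much of the path of slopes survives this confounding. The model is

$$y_{i,t}=x_{i,t}'\beta_t+F_t'L_i+u_{i,t},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}$$

The $r$ loadings $L_i$ may be correlated with the regressors, and $u_{i,t}$ may affect all later regressors.

Zhu (2017) showed that an unrestricted path $\beta=(\beta_1',\dots,\beta_T')'$ can be estimated uniformly in $t$ at the rate $\sqrt{n^{-1}\log n}$, and he constructed uniform confidence bands. In his setting the regressors are a low-rank component plus noise independent of the loadings. All factors are strong, the data are mixing, and $T\asymp n^{\xi}$ with $6/7<\xi<2$. We determine what can be learned when these conditions are dropped and the regressors are predetermined.

Our first contribution is a sharp count. Call a date *lost* if the estimation error there exceeds a constant multiple of $\sqrt{n^{-1}\log T}$. This is the uniform rate of date-by-date least squares in a model without fixed effects. Let $\rho\in(0,1)$ bound the correlation between current and past regressors. Under the sampling and boundedness conditions of Section 2, with $r$ fixed and $\log T=n^{o(1)}$, the best estimator loses the following number of dates in the worst case.

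| Restriction on the errors | Dates lost |
|---|---|
| Feedback, unrestricted serial correlation | $r\log n/\log(1/\rho)$ |
| Feedback, errors serially uncorrelated and orthogonal to the loadings | $\frac r2\log n/\log(1/\rho)$ |
| Strict exogeneity, for comparison | at most $2r$ |

The first two entries are exact to first order (Corollary 3.1). With any fixed fraction fewer exceptions, every estimator is slower by a power of $n$. The counts do not grow with $T$. Thus almost all of a long path is estimable without an instrument rank condition, while a short path can be lost entirely.

Second, we give an estimator that solves one linear program per date and does not need $r$. It pays one logarithmic factor in the rate and one in the count (Theorem 3.3).

Finally, under two further moment conditions and for $T$ of any polynomial order in $n$, we obtain standard errors that are asymptotically correct at all but a vanishing fraction of dates (Theorem 3.4).

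### Related literature

Time-varying coefficients, a factor error and sequential moment conditions already appear together in Holtz-Eakin et al. (1988). The moment conditions that we fit are those of Robertson and Sarafidis (2015); see also Ahn et al. (2013). These papers impose identifying rank conditions. Hayakawa (2016) shows that identification can fail, and Hayakawa and Yamagata (2026) give conditions for local identification of constant slopes. Chamberlain (2022) and Bonhomme (2026) discuss other failures of identification under feedback. We bound the extent of such failures in (1.1), globally and uniformly.

For large panels with a constant slope, Bai (2009) and Moon and Weidner (2017) base inference on strong factors. Zhu (2019) and Armstrong et al. (2022) allow any factor strength but exclude feedback. Chen and Freeman (2026) allow weak factors above a detection threshold. Chernozhukov et al. (2018) treat low-rank heterogeneous slopes, with a factor model for the regressors. We know of no earlier result that counts the dates at which an unrestricted path cannot be learned.

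Our upper bounds build on the determinant argument of Lai and Wei (1982), known in online learning as the elliptical potential lemma. Russo and Van Roy (2013) use it to bound the eluder dimension, and Russac et al. (2019) give a discounted form. What we add is a potential adapted to the covariance of the regressors, which yields the exact constants, and the matching constructions. Algorithm 2 uses forward filtering (Hayashi and Sims, 1983), past and future observations as proxies (Imbens et al., 2021) and block matrix completion (Cai et al., 2016).

### Organization of the paper and notations

Section 2 states the assumptions, Section 3 the results and Section 4 some open questions. All proofs are in the appendix.

We write $[T]=\{1,\dots,T\}$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry. The $j$-th largest singular value is $s_j(\cdot)$, and $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$. We omit the index $i$ for a generic unit and write $\mathbb E_n$ for the average over units. Unless stated otherwise, $c,C>0$ depend only on $k$, $r$, the constants in the assumptions and the number $\bar\rho$ introduced below.

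## 2 Model Setup and Assumptions

In (1.1), $\beta_t\in\mathbb R^k$ and $F_t\in\mathbb R^r$ are nonrandom, $k,r\ge1$ are fixed and $T\ge2$. Let $z_t=(x_t',y_t)'$, $\varepsilon_t=F_t'L+u_t$ and $\Sigma_{s,t}=\mathbb Ex_sx_t'$.

**Assumption 1.** *For constants $K\ge3$ and $\rho\in[0,1)$, the following hold.*

*(i) The units are i.i.d., and every entry $Z$ of every $z_t$ satisfies $\mathbb E\exp(Z^2/K^2)\le2$.*

*(ii) $\mathbb ELL'=I_r$, $\|F_t\|\le K$ and $\|\beta_t\|_1\le K$.*

*(iii) $\mathbb Ex_su_t=0$ for $s\le t$.*

*(iv) $\Sigma_{t,t}\succeq K^{-2}I_k$. For every $a\in\mathbb R^k$ and every linear combination $W$ of the entries of $x_1,\dots,x_{t-1}$,*
$$|\mathbb E(a'x_t)W|\le\rho\,\|a'x_t\|_{L^2}\|W\|_{L^2}.$$

The identity in (ii) is a normalization. The factors may be weak, zero or concentrated on a few dates, so $r$ is only an upper bound on their number. Part (iii) leaves feedback and serial correlation unrestricted. Part (iv) says that the uncentered $R^2$ of a current regressor on past regressors is at most $\rho^2$. It excludes a constant regressor, so time effects should be counted among the factors. Our procedures use the bound $K$ but not $\rho$.

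Assumption 1 does not nest the assumptions of Zhu (2017). He allows non-identically distributed units, dependent loadings, heavier tails and random slopes. He also allows weak correlation between errors and past regressors.

We sometimes add the following condition.

**Assumption 2.** *$\mathbb ELu_t=0$ for all $t$, and $\mathbb Eu_su_t=0$ for $s\ne t$.*

**Example 2.1** (Time-varying autoregression). Let $y_t=\beta_ty_{t-1}+F_t'L+u_t$. Suppose that $u_t$ has mean zero and variance at least $\sigma^2\ge K^{-2}$, and is independent of $(L,y_0,\dots,y_{t-1})$. Suppose also that $\mathbb Ey_0^2\ge\sigma^2$ and that Assumption 1(i)–(ii) hold. Then Assumptions 1 and 2 hold with $\rho^2=1-\sigma^2/\max_t\mathbb Ey_t^2$. The coefficient may exceed one during short episodes.

For a candidate path $b$ and $m\in[T]$, let

$$\mathrm{err}_m(b)=\text{the $m$-th largest of }\|b_1-\beta_1\|,\dots,\|b_T-\beta_T\|.$$

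Thus $\mathrm{err}_m(b)\le\delta$ means that $b$ is accurate to $\delta$ at all but $m-1$ dates. Let $\mathcal P_1$ be the class of models satisfying Assumption 1, and let $\mathcal P_2$ be the subclass satisfying Assumption 2. The minimax error is

$$\mathcal R_m(\mathcal P)=\inf\Big\{\delta:\ \text{some estimator $\hat\beta$ has }\sup_{\mathcal P}\mathbb P\big(\mathrm{err}_m(\hat\beta)>\delta\big)\le\tfrac14\Big\}.$$

## 3 Main Results

### 3.1 Identification strategy

With $G_s=\mathbb Ex_sL'$, Assumption 1(iii) gives

$$\mathbb Ex_s(y_t-x_t'\beta_t)=G_sF_t\qquad\text{for }s\le t. \tag{3.1}$$

The following informal argument explains the count. Suppose that a second model, with path $b$, generates the same data, and let $\delta_t=\beta_t-b_t$. Then $x_t'\delta_t$ is the projection on $x_1,\dots,x_t$ of a combination of the $2r$ loadings of the two models.

Let $V_t$ be the second-moment matrix of the projections of these loadings. By Assumption 1(iv), at most a share $\rho^2$ of the second moment of $x_t'\delta_t$ was predictable one date earlier. Hence $\det V_t\ge\rho^{-2}\det V_{t-1}$ whenever $\delta_t\neq0$. Each date at which the paths disagree forces the regressors to reveal more about the loadings.

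The eigenvalues of $V_t$ are bounded above, and those far below $\delta^2$ cannot sustain a disagreement of size $\delta$. So $m$ such disagreements require roughly $\rho^{-2m}\le\delta^{-4r}$. Setting $\delta=n^{-1/2}$ gives $m\le r\log n/\log(1/\rho)$.

### 3.2 Estimation of $\beta$

Fix $\eta\in(0,1)$ and define

$$\ell=\log\big(2(k+1)^2T^2/\eta\big),\qquad \epsilon_n=3K^2\sqrt{\ell/n},\qquad \tau_n=(1+K)^2\epsilon_n .$$

Consider paths $b$ with $\max_t\|b_t\|_1\le K$. Let $\mathcal C_1$ contain those for which

$$\|\mathbb E_nx_s(y_t-x_t'b_t)-\tilde G_s\tilde F_t\|_\infty\le\tau_n\qquad\text{for all }s\le t,$$

for some $\tilde G_s\in\mathbb R^{k\times r}$ with rows of norm at most $K$ and some $\tilde F_t\in\mathbb R^r$ with $\|\tilde F_t\|\le K$. Define $\mathcal C_2$ by requiring in addition, with the same $\tilde F_t$, that

$$|\mathbb E_n(y_s-x_s'b_s)(y_t-x_t'b_t)-\tilde F_s'\tilde F_t|\le\tau_n\qquad\text{for all }s<t.$$

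Any element of $\mathcal C_1$ or $\mathcal C_2$ serves as an estimator.

**Theorem 3.1** (Estimation of the path). *Let Assumption 1 hold, let $\ell\le n$ and fix $\bar\rho\in(\rho,1)$. With probability at least $1-\eta$, the following hold simultaneously for all $m\in[T]$.*

*(1) $\beta\in\mathcal C_1$, and every $b\in\mathcal C_1$ satisfies $\mathrm{err}_m(b)\le C\big(\epsilon_n+\bar\rho^{\,m/(2r)}\big)$.*

*(2) If $\rho=0$ and $m\ge2r$, every $b\in\mathcal C_1$ satisfies $\mathrm{err}_m(b)\le C\epsilon_n^{1-2r/m}$.*

*(3) If Assumption 2 also holds, then $\beta\in\mathcal C_2$, and every $b\in\mathcal C_2$ satisfies $\mathrm{err}_m(b)\le C\big(\epsilon_n+\bar\rho^{\,m/r}\big)$.*

**Remark 3.1.** The set $\mathcal C_1$ is a finite-sample confidence set for the whole path. Any hypothesis $\beta\in\mathcal H$, such as constancy of one coordinate, can be tested at level $\eta$ by rejecting when $\mathcal H\cap\mathcal C_1=\emptyset$. The power is at least $1-\eta$ if every $b\in\mathcal H$ violates the bound in part (1) for some $m$.

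**Remark 3.2.** Suppose that Assumption 1(iii) holds for all $s,t$ and that all these moments are fitted. Take any $2r+1$ dates with $\delta_t\ne0$. By (iv), the Gram matrix of the normalized variables $x_t'\delta_t$ has determinant at least $(1-\rho^2)^{2r}$. It is also within $C\epsilon_n/\min_t\|\delta_t\|$ of a matrix of rank at most $2r$. Hence $\mathrm{err}_{2r+1}(b)\le C\epsilon_n$. The logarithmic count is therefore due to feedback.

### 3.3 The number of lost dates

**Theorem 3.2** (Lower bounds). *For all $n$ and all $m\in[T]$, the following hold.*

*(1) If $\rho>0$, then $\mathcal R_m(\mathcal P_1)\ge c\,m^{-1}\rho^{m/(2r)}$.*

*(2) If $2r$ divides $m$, then $\mathcal R_m(\mathcal P_1)\ge c_m\,n^{-1/2+r/m}$, where $c_m>0$ depends only on $m$.*

*(3) If $\rho>0$, then $\mathcal R_m(\mathcal P_2)\ge c\,m^{-1}\min\{\rho^{m/r},(nm)^{-1/4}\}$.*

*The bounds remain true for Gaussian models in which $u_t$ is independent of $(L,x_1,\dots,x_t)$.*

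Part (1) does not involve $n$, because it comes from observationally equivalent models. Part (2) matches Theorem 3.1(2) up to a factor $\sqrt{\log T}$. Together, the two theorems give our main result.

**Corollary 3.1** (Sharp thresholds). *Let $\rho\in(0,1)$ and $\log T=n^{o(1)}$, and set*

$$m_1=\frac{r\log n}{\log(1/\rho)},\qquad m_2=\frac{r\log n}{2\log(1/\rho)}.$$

*Fix $\varsigma\in(0,1)$ and $j\in\{1,2\}$. For all large $n$ and all $m\in[T]$,*

$$
\begin{aligned}
m\ge(1+\varsigma)m_j&\ \Longrightarrow\ \mathcal R_m(\mathcal P_j)\le C_\varsigma\sqrt{n^{-1}\log T},\\
m\le(1-\varsigma)m_j&\ \Longrightarrow\ \mathcal R_m(\mathcal P_j)\ge n^{-1/2+\varsigma/5}.
\end{aligned}
$$

These are worst-case statements. A particular design may lose no date, and our estimators do not reveal which dates are lost.

### 3.4 Estimation without knowing the number of factors

The sets $\mathcal C_1$ and $\mathcal C_2$ depend on $r$ and are defined by nonconvex constraints. The next procedure avoids both problems. It moves backward in time and uses a few stored dates as proxies for the loadings.

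**Algorithm 1.** *Start with $J=\emptyset$. For $t=T,T-1,\dots,1$, do the following.*

1. *Search for $b_t\in\mathbb R^k$ and $g_{j,t}\in\mathbb R^{k+1}$, $j\in J$, such that $\|b_t\|_1\le K$, $\sum_{j\in J}\|g_{j,t}\|_1\le(1+K)\sqrt{|J|}$ and*
$$\max_{s\le t}\Big\|\mathbb E_nx_s\Big(y_t-x_t'b_t-\sum_{j\in J}z_j'g_{j,t}\Big)\Big\|_\infty\le\big(2+\sqrt{|J|}\big)\tau_n.$$
2. *If this linear program is feasible, set $\check\beta_t=b_t$. Otherwise set $\check\beta_t=0$ and add $t$ to $J$.*

**Theorem 3.3.** *Let Assumption 1 hold and let $\ell\le n$. With probability at least $1-\eta$,*
$$\mathrm{err}_m(\check\beta)\le C\epsilon_n\log(nT)\qquad\text{whenever }C\log^2(nT)\le m\le T.$$

### 3.5 Inference on $\beta$

The bias of $\check\beta_t$ need not be small relative to $n^{-1/2}$, so we correct it.

Let $h=\min\{T,\lfloor n^{1/8}\rfloor\}$, $\lambda=\lfloor h^{1/6}\rfloor$ and $\mu=\lambda\sqrt{h/n}$. Cut $[T]$ into *windows* of between $h$ and $2h$ consecutive dates. Cut each window into $\lambda$ consecutive *segments* whose lengths differ by at most one. Split the units into an auxiliary sample of size $\lceil n/\log n\rceil$ and a main sample of size $n_1$, with averages $\mathbb E_0$ and $\mathbb E_1$. For a matrix $M$, let $M^\dagger$ be the pseudoinverse computed after setting singular values at most $\mu$ to zero.

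**Algorithm 2.** *Steps 2–4 are carried out within each window.*

1. *Run Algorithm 1 on the auxiliary sample with $\eta=1/n$, and put $\check\varepsilon_t=y_t-x_t'\check\beta_t$.*
2. *On that sample, fit ridge regressions, minimizing mean squared error plus a penalty times the squared norm of the coefficients. Regress each entry of $x_t$ on the earlier $x_s$ with penalty $1$. Regress $\check\varepsilon_t$ on the later $\check\varepsilon_s$ with penalty $\lambda$. Use the coefficients to form residuals $\hat v_t$ and $\hat u_t$ for all units, and let $\hat\Gamma_t=\mathbb E_0\hat v_tx_t'$.*
3. *Let $S$ have blocks $S_{s,t}=\mathbb E_1\hat v_s\hat u_t$. For each segment $I$, with earlier dates $I^-$ and later dates $I^+$, compute*
$$\hat A_{I,I}=S_{I,I^+}(S_{I^-,I^+})^\dagger S_{I^-,I}.$$
*This is zero if $I^-$ or $I^+$ is empty.*
4. *Set $\tilde\beta_t=\check\beta_t+\hat\Gamma_t^{-1}(S_{t,t}-\hat A_{t,t})$. Let $\hat\sigma^2_{j,t}$ be the main-sample variance of the $j$-th entry of $\psi_t=\hat\Gamma_t^{-1}\hat v_t\hat u_t$.*

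**Assumption 3.** *For constants $\xi\in(0,1)$ and $c_0>0$, the following hold.*

*(i) $n^\xi\le T\le n^{1/\xi}$.*

*(ii) $\|W\|_{L^4}\le K\|W\|_{L^2}$ for every linear combination $W$ of the entries of $z_1,\dots,z_T$.*

*(iii) $\mathrm{Var}[(a'x_t+W_1)(\varepsilon_t+W_2)]\ge c_0\|a\|^2$ whenever $a\in\mathbb R^k$, $W_1$ is linear in $x_1,\dots,x_{t-1}$ and $W_2$ is linear in $\varepsilon_{t+1},\dots,\varepsilon_T$.*

For centered Gaussian data, (ii) is automatic. Part (iii) then holds if the error in predicting $\varepsilon_t$ from its future has variance bounded away from zero.

**Theorem 3.4** (Normality at almost every date). *For each $j\in[k]$, uniformly over models satisfying Assumptions 1 and 3,*

$$\frac1T\sum_{t=1}^T\ \sup_{w\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt{n_1}\,(\tilde\beta_{j,t}-\beta_{j,t})}{\hat\sigma_{j,t}}\le w\Big)-\Phi(w)\Big|\to0,$$

*where $\Phi$ is the standard normal distribution function. Moreover, $T^{-1}\sum_t\mathbb P(\hat\sigma_{j,t}>C)\to0$.*

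Conventional intervals therefore have length of order $n^{-1/2}$ and asymptotically exact coverage at all but $o(T)$ dates.

## 4 Conclusion

Under Assumption 1, interactive fixed effects and feedback can conceal an unrestricted path of slopes at only logarithmically many dates. We have found the leading constant of this number, both with and without serial correlation in the errors. Two questions remain open. We do not know whether a polynomial-time estimator attains the sharp count. Nor do we know the smallest exceptional set for which Theorem 3.4 can hold.

# Appendix

## A Proofs of theoretical results in the main text

Let $\mathcal G$ be the event that $\max_{s,t}\|(\mathbb E_n-\mathbb E)z_sz_t'\|_\infty\le\epsilon_n$. A product $W$ of two entries satisfies $\mathbb E\exp(|W|/K^2)\le2$, and so $\mathbb E|W|^q\le q!K^{2q}$. Lemma B.2(1) and the union bound give $\mathbb P(\mathcal G)\ge1-\eta$ when $\ell\le n$.

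Every entry of $z_t$ has second moment at most $K^2$. Hence the rows of $G_s$ have norm at most $K$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let Assumption 1(iv) hold. Let $I$ be a set of $m$ dates, $d\ge1$, $0<\nu\le\kappa\le1/5$, $\Lambda=K\sqrt{kd}/\kappa$ and $Q\in\mathbb R^{d\times d}$. For $t\in I$, let $a_t\in\mathbb R^k$ satisfy $\|a_t'x_t\|_{L^2}=1$, let $\theta_t\in\mathbb R^d$ satisfy $\|\theta_t\|\le1$, and let $H_t\in\mathbb R^{k\times d}$ have rows of norm at most one. If*

$$\|\Sigma_{s,t}a_t-H_sQ\theta_t\|_\infty\le\nu/\Lambda\qquad\text{for all }s\le t\text{ in }I,$$

*then*

$$\Big(\frac{1-3\kappa}{\rho+2\nu}\Big)^m\le\prod_{j=1}^d\Big(1+\frac{\Lambda s_j(Q)}{\nu}\Big).$$

*Proof.* Assumption 1(iv) is inherited by subsets of dates, so relabel $I$ as $[m]$. Put $\gamma=1-\kappa/d$. For $w=(w_1,\dots,w_t)$ with $w_s\in\mathbb R^k$, define

$$q_t(w)=\Big\|\sum_{s\le t}w_s'x_s\Big\|_{L^2}^2+\frac{\kappa}{K^2}\sum_{s\le t}\gamma^{s-t}\|w_s\|^2.$$

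By the Cauchy–Schwarz inequality, $q_t(w)\le1$ implies

$$\|w\|_1\le\sqrt k\,\Big(\sum_{s\le t}\gamma^{t-s}\Big)^{1/2}\frac K{\sqrt\kappa}\le\Lambda. \tag{A.1}$$

Since $q_t$ is positive definite, there is a positive semidefinite matrix $V_t$ with

$$\theta'V_t\theta=\sup_{q_t(w)\le1}\Big(\sum_{s\le t}w_s'H_sQ\theta\Big)^2\qquad\text{for all }\theta.$$

Set $V_0=0$. From $q_t(w,0)\le q_{t-1}(w)/\gamma$ we get $V_t\succeq\gamma V_{t-1}$. From (A.1) we get $V_t\preceq\Lambda^2Q'Q$.

If $\|w\|_1\le\Lambda$, then $\sum_{s\le t}w_s'H_sQ\theta_t$ is within $\nu$ of $\mathbb E[(\sum_{s\le t}w_s'x_s)\,x_t'a_t]$. Assumption 1(iv) therefore gives

$$\theta_t'V_{t-1}\theta_t\le(\rho+\nu)^2.$$

Next take $w_t=a_t/\sqrt{1+\kappa}$ and $w_s=0$ for $s<t$. Then $q_t(w)\le1$ because $\|a_t\|\le K$. Hence

$$\theta_t'V_t\theta_t\ge\big((1+\kappa)^{-1/2}-\nu\big)^2\ge(1-2\kappa)^2.$$

Let $W_t=V_t+\nu^2I_d$. All eigenvalues of $W_{t-1}^{-1}W_t$ are at least $\gamma$. The largest is at least $\theta_t'W_t\theta_t/\theta_t'W_{t-1}\theta_t$. Since $\gamma^{d-1}\ge1-\kappa$,

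$$\frac{\det W_t}{\det W_{t-1}}\ge\frac{(1-\kappa)(1-2\kappa)^2}{(\rho+\nu)^2+\nu^2}\ge\Big(\frac{1-3\kappa}{\rho+2\nu}\Big)^2.$$

Multiply over $t$ and use $\det W_m/\det W_0\le\prod_j(1+\Lambda^2s_j(Q)^2/\nu^2)$. □

**Lemma A.2.** *Let Assumption 1(iv) hold and let $\tau>0$. Let $B\in\mathbb R^{kT\times T}$ have rank at most $d$ and entries bounded by $\bar B$. Suppose that*
$$\|\Sigma_{s,t}\delta_t-B_{s,t}\|_\infty\le\tau\qquad\text{for all }s\le t.$$
*Let $\delta_{(m)}$ be the $m$-th largest of the $\|\delta_t\|$. With $C$ not depending on $d$, the following hold.*

*(1) $\delta_{(m)}\le C\big(\sqrt d\,\tau+d^{3/2}\bar B\bar\rho^{\,m/d}\big)$ for any fixed $\bar\rho\in(\rho,1)$.*

*(2) If $\rho=0$ and $m\ge d$, then $\delta_{(m)}\le Cd^{3/2}\big(\tau+\bar B^{d/m}\tau^{1-d/m}\big)$.*

*Proof.* Let $I$ hold the $m$ dates with the largest $\|\delta_t\|$. Put $\Delta_t=\|x_t'\delta_t\|_{L^2}$ and $\Delta=\min_{t\in I}\Delta_t$, so that $\delta_{(m)}\le K\Delta$. Take $\kappa=(\bar\rho-\rho)/5$ for part (1) and $\kappa=1/6$ for part (2). Both claims hold if $\Delta\le\Lambda\tau/\kappa$, so suppose otherwise.

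Let $a_t=\delta_t/\Delta_t$. For $t\in I$, the case $s=t$ of the hypothesis gives

$$\Delta\le a_t'\Sigma_{t,t}\delta_t\le K\sqrt k\,(\bar B+\tau).$$

Since $\Delta>25K\sqrt k\,\tau$, this implies $\Delta\le\Lambda\bar B$.

The columns $B_{\cdot,t}/\Delta_t$, $t\in I$, have entries bounded by $\bar B/\Delta$. By Lemma B.1(1), they equal $\tilde H\phi_t$ with $\|\phi_t\|_\infty\le1$, where $\tilde H$ consists of $d$ such columns, padded with zeros if necessary. Apply Lemma A.1 with

$$H=\frac{\Delta\tilde H}{\sqrt d\,\bar B},\qquad\theta_t=\frac{\phi_t}{\sqrt d},\qquad Q=\frac{d\bar B}{\Delta}I_d.$$

For every $\nu\in[\Lambda\tau/\Delta,\kappa]$, we obtain

$$\Big(\frac{1-3\kappa}{\rho+2\nu}\Big)^{m/d}\le1+\frac{\Lambda d\bar B}{\nu\Delta}\le\frac{2\Lambda d\bar B}{\nu\Delta}.$$

For part (1), take $\nu=\kappa$ and note that $(\rho+2\kappa)/(1-3\kappa)\le\bar\rho$. For part (2), take $\nu=\Lambda\tau/\Delta$, which gives $(\Delta/(4\Lambda\tau))^{m/d}\le2d\bar B/\tau$. □

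**Proof of Theorem 3.1.** We work on $\mathcal G$. By (3.1), the choice $(\tilde G,\tilde F)=(G,F)$ shows that $\beta\in\mathcal C_1$. Under Assumption 2 we have $\mathbb E\varepsilon_s\varepsilon_t=F_s'F_t$ for $s\ne t$, so also $\beta\in\mathcal C_2$.

**Parts (1) and (2).** Let $b\in\mathcal C_1$ and $\delta_t=\beta_t-b_t$. Then

$$\|\Sigma_{s,t}\delta_t-(\tilde G_s\tilde F_t-G_sF_t)\|_\infty\le2\tau_n\qquad\text{for }s\le t. \tag{A.2}$$

Apply Lemma A.2 with $d=2r$, $\bar B=2K^2$ and $\tau=2\tau_n\le C$.

**Part (3).** Let $b\in\mathcal C_2$. Define $I$, $\Delta_t$, $\Delta$, $a_t$ and $\kappa$ as in the proof of Lemma A.2(1), with $d=2r$. Note that $\Delta\le2K^2$. We may assume $m>2r$ and $\Delta\ge2\Lambda\tau_n/\kappa$, since otherwise the claim is immediate.

The residual at $b$ is $\varepsilon_t+x_t'\delta_t$. Both it and $\varepsilon_t$ are bounded in $L^2$. Hence, for $s\neq t$,

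$$|\tilde F_s'\tilde F_t-F_s'F_t|\le C(\Delta_s+\Delta_t)+2\tau_n.$$

Put $f_t=(F_t',\tilde F_t')'/\Delta_t$ and $\Omega=\mathrm{diag}(-I_r,I_r)$. Dividing by $\Delta_s\Delta_t$ gives, for distinct $s,t\in I$,

$$|f_s'\Omega f_t|\le C/\Delta,\qquad\text{and also}\qquad\|f_t\|\le C/\Delta. \tag{A.3}$$

Apply Lemma B.1(1) to $\{f_t\}_{t\in I}$ and delete the at most $2r$ selected dates, leaving $I'$. Each remaining $f_t$ is a bounded combination of the deleted ones. So (A.3) holds on $I'$ even when $s=t$.

Apply Lemma B.1(1) again, now to $I'$. This gives $f_t=Q_0\phi_t$ with $\|\phi_t\|_\infty\le1$, where each column of $Q_0\in\mathbb R^{2r\times2r}$ is zero or one of the $f_s$, $s\in I'$. Thus $\|Q_0\|$ and $\|Q_0'\Omega Q_0\|$ are at most $C/\Delta$. As $\Omega$ is orthogonal, Lemma B.1(2) yields

$$s_j(Q_0)\,s_{2r+1-j}(Q_0)\le C/\Delta\qquad\text{for }j\in[r].$$

By (A.2), Lemma A.1 applies on $I'$ with $\nu=\kappa$, $H_s=(-G_s,\tilde G_s)/(\sqrt2K)$, $Q=2K\sqrt r\,Q_0$ and $\theta_t=\phi_t/\sqrt{2r}$. Pairing the singular values, we get

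$$\bar\rho^{\,-(m-2r)}\le\prod_{j=1}^r\big(1+Cs_j(Q_0)\big)\big(1+Cs_{2r+1-j}(Q_0)\big)\le(C/\Delta)^r.$$

Hence $\Delta\le C\bar\rho^{\,m/r}$. □

### A.2 Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** We construct models with one regressor on the dates $[m]$. All other regressors, and the errors at later dates, are independent standard normal variables. All other slopes, and the factors at later dates, are zero.

**Step 1: a reduction.** Suppose that models indexed by $\theta\in[0,\theta_0]$ have $\beta_t=\theta\delta$ for $t\in[m]$. Suppose that their sample laws $\mathbb P_\theta$ are within $1/4$ of $\mathbb P_0$ in total variation. Draw $\theta$ uniformly and, independently, draw the data from $\mathbb P_0$. For any estimator, the union bound shows that

$$\min_{t\le m}|\hat\beta_t-\theta\delta|\le\frac{\theta_0\delta}{8m}$$

has probability at most $1/4$. When the data come from $\mathbb P_\theta$, its probability is therefore at most $1/2$. Hence

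$$\mathcal R_m\ge\theta_0\delta/(8m). \tag{A.4}$$

By Pinsker's inequality, it suffices that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le1/8$.

**Step 2: parts (1) and (2).** Let $p=\lceil m/(2r)\rceil$ and $\theta_0=1$. Cut $[m]$ into $2r$ consecutive strings of length at most $p$, some possibly empty. Assign two adjacent strings to each factor. Different factors use independent variables, so we describe one pair.

The regressors in different strings are independent. Number the dates of a string as $1,\dots,q$ and define the following objects, with $\omega=0$ for an empty string.

- For part (1), let $x$ be centered Gaussian with $\mathbb Ex_sx_t=\rho^{|t-s|}$. Put $\varrho=\rho$, $\omega=\varrho^{p-q}x_q$ and $\chi_t=0$.
- For part (2), let $x$ be standard Gaussian. Put $\varrho=\frac12(nm)^{-1/(2p)}$, $\omega=\sum_{s\le q}\varrho^{p-s}x_s$ and $\chi_t=\sum_{s<t}\varrho^{t-s}x_s$.

In both cases $\mathrm{Var}(\omega)\le4/3$ and

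$$\mathbb E(\omega\mid x_1,\dots,x_t)=\varrho^{p-t}(x_t+\chi_t). \tag{A.5}$$

Let $c_1=(1-\varrho)/6$ and $\delta=c_1\varrho^{p-1}$. Write $\omega_1$ and $\omega_2$ for the variables of the earlier and the later string. Set $L^0=\omega_1-\theta\omega_2$. Set $F_t=-\theta c_1\varrho^{t-1}$ on the first string and $F_t=c_1\varrho^{t-1}$ on the second. Let $\pi_t$ be the conditional mean of $L^0$ given all regressors up to and including the current date. With independent standard normal $\zeta_t$, define

$$y_t=\theta\delta x_t+F_t\pi_t+\zeta_t.$$

By (A.5),

$$y_t=\begin{cases}\zeta_t-\theta\delta\chi_t&\text{on the first string,}\\ \zeta_t-\theta\delta\chi_t+c_1\varrho^{t-1}\omega_1&\text{on the second.}\end{cases} \tag{A.6}$$

We now supply the loading. Let $g_t=F_t(4-\mathrm{Var}\,\pi_t)$. Summing over both strings gives $\sum g_t^2\le32c_1^2/(1-\varrho^2)<1$. Since $\mathrm{Var}(L^0)\le8/3$, we can choose an independent centered Gaussian $\zeta_0$ such that

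$$L=L^0+\sum_tg_t\zeta_t+\zeta_0$$

has variance $4$. Then (1.1) holds with $\beta_t=\theta\delta$ and $u_t=\zeta_t-F_t(L-\pi_t)$.

This error is uncorrelated with current and past regressors. Also

$$\mathbb Eu_tL=g_t-F_t(4-\mathrm{Var}\,\pi_t)=0.$$

By joint normality, $u_t$ is independent of the loadings and those regressors. Replace $(L,F_t)$ by $(L/2,2F_t)$. All observed variables have variance at most $2$, so Assumption 1 holds for $K\ge3$.

In part (1), (A.6) shows that $\mathbb P_\theta$ does not depend on $\theta$. Since $\delta\ge c_1\rho^{m/(2r)}$, (A.4) gives the claim.

In part (2), $p=m/(2r)$ and $\mathbb E\chi_t^2\le4\varrho^2/3$. By (A.6),

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\tfrac23nm\delta^2\varrho^2\le\tfrac23c_1^2<\tfrac18.$$

Here $\delta=c_12^{1-p}(nm)^{-1/2+r/m}$ and $c_1\ge1/12$, so (A.4) gives the claim.

**Step 3: part (3).** Let $p=\lceil m/r\rceil$. Use $r$ independent strings of length at most $p$, one for each factor. On a string of length $q$, let

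$$\Sigma=(\rho^{|t-s|})_{s,t\le q},\qquad g=(1,\rho,\dots,\rho^{q-1})',\qquad\iota=(0,\dots,0,\rho^{p-q})'.$$

Put $c_1=(1-\rho)/6$ and $\delta=c_1^2\rho^{p-1}$. Let $(x,L,u)$ be centered Gaussian with $\mathrm{Var}(x)=\Sigma$, $\mathrm{Var}((L,u')')=I_{q+1}$ and

$$\mathbb ExL=-\theta c_1\Sigma\iota,\qquad\mathbb Exu'=\theta\Sigma(c_1^2\iota g'-\delta I_q).$$

For $\theta\in[0,1]$, the cross-covariance has the form $\Sigma M$ with $\|M\|\le4c_1/3$. As $\|\Sigma\|\le2/(1-\rho)$, we have $\|\Sigma^{1/2}M\|<1$, so this Gaussian law exists. For $s\le t$,

$$\mathbb Ex_su_t=\theta c_1^2\big(\rho^{p-s}\rho^{t-1}-\rho^{p-1}\rho^{t-s}\big)=0.$$

Thus $y=\theta\delta x+c_1gL+u$ satisfies Assumptions 1 and 2. Direct calculation gives

$$\mathbb Exy'=0,\qquad\mathrm{Var}(y)=I_q+c_1^2gg'-\theta^2\delta^2\Sigma.$$

Take $\theta_0=\min\{1,(nm)^{-1/4}\rho^{1-p}\}$. Relative to its value at $\theta=0$, the matrix $\mathrm{Var}(y)$ has eigenvalues $1-e$ with $0\le e\le c_1(nm)^{-1/2}$. Each contributes $\frac12(-e-\log(1-e))\le e^2$ to the divergence for one unit. There are $m$ of them over all strings, so $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le c_1^2<1/8$. Now (A.4) and $\rho^{p-1}\ge\rho^{m/r}$ give the claim. □

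**Proof of Corollary 3.1.** Apply Theorem 3.1 with $\eta=1/4$ and $\bar\rho=\rho^{1/(1+\varsigma)}$. For $m\ge(1+\varsigma)m_j$, the geometric term is at most $n^{-1/2}$. For $m\le(1-\varsigma)m_j$, Theorem 3.2 gives

$$\mathcal R_m(\mathcal P_j)\ge c(\log n)^{-5/4}\min\{n^{-(1-\varsigma)/2},n^{-1/4}\},$$

which exceeds $n^{-1/2+\varsigma/5}$ for large $n$. □

### A.3 Proof of Theorem 3.3

We work on $\mathcal G$.

**Step 1: few dates are stored.** Let $U_J=\epsilon_n^2I_r+\sum_{j\in J}F_jF_j'$. Suppose that $F_tF_t'\preceq U_J$ when date $t$ is reached. By Lemma B.1(3),

$$F_t=\sum_{j\in J}\phi_jF_j+\epsilon_n\phi_0\qquad\text{with}\qquad\sum_{j\in J}\phi_j^2+\|\phi_0\|^2\le1.$$

Take $b_t=\beta_t$ and $g_{j,t}=\phi_j(-\beta_j',1)'$, which satisfy the norm constraints. Since $s\le t<j$, (3.1) shows that the population moment in Algorithm 1 equals $\epsilon_nG_s\phi_0$. Its entries are at most $\tau_n$ in absolute value. The sampling error is at most $(1+\sqrt{|J|})\tau_n$, so the program is feasible.

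By Lemma B.1(3), each addition to $J$ therefore at least doubles $\det U_J$. The final set satisfies

$$|J|\le r\log_2(1+TK^2/\epsilon_n^2)\le\bar J:=r\log_2(1+nT).$$

**Step 2: the fit has low rank.** For $t\in J$, set $g_{t,t}=(0,\dots,0,1)'$. Set all undefined $g_{j,t}$ to zero. For all $s,t$, define

$$B_{s,t}=\sum_{j\in J}(\mathbb Ex_sz_j')\,g_{j,t}-G_sF_t.$$

This matrix has rank at most $(k+2)\bar J$ and entries bounded by $C\bar J^{1/2}$. The constraints of the algorithm and (3.1) give $\|\Sigma_{s,t}(\beta_t-\check\beta_t)-B_{s,t}\|_\infty\le C\bar J^{1/2}\epsilon_n$ for $s\le t$. Lemma A.2(1), with $\bar\rho=(1+\rho)/2$, yields

$$\mathrm{err}_m(\check\beta)\le C\big(\bar J\epsilon_n+\bar J^2\bar\rho^{\,m/((k+2)\bar J)}\big).$$

The second term is at most $Cn^{-1/2}$ once $m\ge C\log^2(nT)$. □

### A.4 Proof of Theorem 3.4

Here $a\lesssim b$ means $a\le Cb\log^Cn$. Both $h$ and $\lambda$ grow at least as fast as a power of $n$.

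Condition on an auxiliary sample for which its version of $\mathcal G$ holds. This has probability at least $1-1/n$. Expectations below refer to a unit of the main sample. Let $\delta_t=\beta_t-\check\beta_t$, so that $\|\delta_t\|_1\le2K$. By the proof of Theorem 3.3, there is a set $\mathcal B$ with $|\mathcal B|\lesssim1$ outside which $\|\delta_t\|\lesssim n^{-1/2}$.

Fix a window, stack all variables over its dates and write $\Sigma=\mathbb Exx'$. All bounds are uniform over windows and models.

**Step 1: the filters.** We have $\hat v=Rx$ and $\hat u=N\check\varepsilon$. Here $R$ is block lower triangular, $N$ is upper triangular, and both have identity diagonal. By the ridge normal equations,

$$R(\mathbb E_0xx'+I)R'\qquad\text{and}\qquad N(\mathbb E_0\check\varepsilon\check\varepsilon'+\lambda I)N'$$

are block diagonal. Comparison with zero coefficients bounds their norms by $C$ and $C\lambda$. It also gives $\mathbb E_0\hat u_t^2+\lambda\sum_{s>t}N_{t,s}^2\le C$.

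The auxiliary and population second-moment matrices differ by $\lesssim h/\sqrt n$ in spectral norm. Hence

$$\|R\|,\ \|N\|,\ \|\mathbb E\hat v\hat v'\|,\ \mathbb E\hat u_t^2\le C,\qquad\|\mathbb E\hat u\hat u'\|\le C\lambda,\qquad\sum_{s>t}N_{t,s}^2\le C/\lambda. \tag{A.7}$$

Let $\Gamma=R\Sigma$. Then $\|\hat\Gamma_t-\Gamma_{t,t}\|\lesssim h/\sqrt n$. The matrix $\hat\Gamma_t$ is symmetric, and

$$a'\hat\Gamma_ta=\min_w\Big\{\mathbb E_0\Big(a'x_t-\sum_{s<t}w_s'x_s\Big)^2+\|w\|^2\Big\}.$$

By Assumption 1(iv), its eigenvalues lie between $(1-\rho^2)K^{-2}-o(1)$ and $C$.

**Step 2: decomposition of $S$.** Let $D$ be block diagonal with blocks $\delta_t$. Write $D=D_{\mathcal B}+D_0$, where $D_{\mathcal B}$ keeps the dates in $\mathcal B$. Let $G$ and $F$ stack the $G_s$ and the $F_t'$.

By (3.1), $\mathbb Ex\check\varepsilon'$ agrees with $GF'+\Sigma D$ on the blocks $s\le t$. Multiplying by $R$ on the left and $N'$ on the right preserves this agreement. So $S_{s,t}=(A+Z+\Xi)_{s,t}$ for $s\le t$, where

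$$A=R(GF'+\Sigma D_{\mathcal B})N',\qquad Z=\Gamma D_0N',\qquad\Xi=(\mathbb E_1-\mathbb E)\hat v\hat u'.$$

We have $d:=\mathrm{rank}\,A\lesssim1$ and $\|A\|\le Ch$.

A nonzero column of $\Gamma D_0$ equals $\mathbb E\hat v\,x_t'\delta_t$ for some $t\notin\mathcal B$. By (A.7), its norm is $\lesssim n^{-1/2}$. Thus

$$\|Z\|\le C\|\Gamma D_0\|_F\lesssim\sqrt{h/n}. \tag{A.8}$$

For unit vectors $w$, Assumption 3(ii) and (A.7) give

$$\mathbb E\|\hat u\|^2(w'\hat v)^2\le Ch,\qquad\mathbb E\|\hat v\|^2(w'\hat u)^2\le Ch\lambda.$$

Also $\|\hat v\|\|\hat u\|\le Ch\max_t\|z_t\|_\infty^2$, and $\mathbb E\max_{i,t}\|z_{i,t}\|_\infty^4\lesssim1$. Lemma B.2(2) therefore gives $\mathbb E\|\Xi\|^2\lesssim h\lambda/n$. By Markov's inequality, $\|Z+\Xi\|\le\mu$ with probability tending to one. Steps 3 and 4 take place on this event.

**Step 3: the bias correction.** Write $A=UV'$, where $U$ and $V$ have $d$ columns and norms at most $C\sqrt h$. Subscripts select the rows belonging to a set of dates. Call a segment $I$ regular if

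$$U_I'U_I\preceq n^{-2}I_d+U_{I^-}'U_{I^-}\qquad\text{and}\qquad V_I'V_I\preceq n^{-2}I_d+V_{I^+}'V_{I^+}.$$

By Lemma B.1(3), each failure at least doubles a determinant whose total growth is at most $(1+Chn^2)^d$. So $\lesssim1$ segments are irregular. They contain a fraction $\lesssim1/\lambda$ of the dates.

Let $I$ be regular and put $M=S_{I^-,I^+}$. Lemma B.1(3) provides $X_1,X_2$ of norm at most one with

$$U_I=X_1U_{I^-}+O(1/n),\qquad V_I=X_2V_{I^+}+O(1/n).$$

Therefore, in spectral norm,

$$S_{I,I^+}=X_1M+O(\mu),\qquad S_{I^-,I}=MX_2'+O(\mu),\qquad A_{I,I}=X_1MX_2'+O(\mu).$$

The matrices $MM^\dagger$ and $M^\dagger M$ are orthogonal projections. Moreover $\|M^\dagger\|\le1/\mu$ and $\|MM^\dagger M-M\|\le\mu$. Expanding the product that defines $\hat A_{I,I}$ gives $\|\hat A_{I,I}-A_{I,I}\|\le C\mu$.

Since $s_{d+1}(M)\le\mu$, this difference has rank at most $2d$. The sum of the norms of its diagonal blocks is at most its nuclear norm, which is at most $Cd\mu$. Summing over the regular segments gives

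$$\sum_{t\text{ in regular segments}}\|\hat A_{t,t}-A_{t,t}\|\lesssim\lambda\mu\le h^{5/6}/\sqrt n. \tag{A.9}$$

**Step 4: a linear representation.** For $t\notin\mathcal B$,

$$Z_{t,t}-\Gamma_{t,t}\delta_t=\sum_{s>t}(\Gamma D_0)_{t,s}N_{t,s}.$$

By (A.7), (A.8) and the Cauchy–Schwarz inequality, the norms of these terms sum to $\lesssim h/\sqrt{n\lambda}$. By Step 1, $\|(\hat\Gamma_t^{-1}\Gamma_{t,t}-I_k)\delta_t\|\lesssim h/n$. Combine these bounds with (A.9) and apply Markov's inequality over dates. This gives

$$\sqrt n\,\big\|\tilde\beta_t-\beta_t-(\mathbb E_1-\mathbb E)\psi_t\big\|\le\lambda^{-1/4} \tag{A.10}$$

outside a fraction $\lesssim\lambda^{-1/4}$ of the window. In particular, the probability that (A.10) fails, averaged over dates, tends to zero.

**Step 5: normality.** Let $t\notin\mathcal B$. By (A.7),

$$\|\hat u_t-(N\varepsilon)_t\|_{L^2}=\Big\|\sum_{s\ge t}N_{t,s}x_s'\delta_s\Big\|_{L^2}\lesssim\lambda^{-1/2}+\sqrt{h/n}.$$

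Assumption 3(ii)–(iii) and Step 1 then show that $\sigma_{j,t}^2:=\mathrm{Var}(\psi_{j,t})$ lies in $[c,C]$ for large $n$.

Also $\|\psi_t\|\le C\sum_s\|z_s\|^2$, with the sum taken over the window. Hence $\|\psi_{j,t}\|_{L^4}\le Ch$. The Berry–Esseen error for $\sqrt{n_1}(\mathbb E_1-\mathbb E)\psi_{j,t}/\sigma_{j,t}$ is therefore at most $Ch^3/\sqrt n\le Cn^{-1/8}$. By Chebyshev's inequality, $\hat\sigma_{j,t}^2-\sigma_{j,t}^2=O_P(h^2/\sqrt n)$, uniformly over the choice of $t$.

Combine these facts with (A.10), average over dates and integrate over the auxiliary sample. Both claims follow. □

## B Useful technical tools

**Lemma B.1.** *The following hold.*

*(1) A finite family of vectors spanning at most $d$ dimensions has a subfamily of size at most $d$ such that every member is a linear combination of the subfamily with coefficients in $[-1,1]$.*

*(2) For $X,Y\in\mathbb R^{d\times d}$ and $j\in[d]$, $\|XY\|\ge s_j(X)s_{d+1-j}(Y)$.*

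*(3) Let $V'V$ be positive definite. If $U'U\preceq V'V$, then $U=XV$ with $\|X\|\le1$. Otherwise $\det(V'V+U'U)\ge2\det(V'V)$.*

*Proof.* Part (1) is the barycentric spanner of Awerbuch and Kleinberg (2008). Choose a basis of maximal volume from the family and use Cramer's rule.

For part (2), assume $s_{d+1-j}(Y)>0$. The span of the first $j$ right singular vectors of $X$ meets the span of the first $d+1-j$ left singular vectors of $Y$. A unit vector $v$ in the intersection has $\|Xv\|\ge s_j(X)$. It equals $Yw$ for some $w$ with $\|w\|\le1/s_{d+1-j}(Y)$.

For part (3), take $X=U(V'V)^{-1}V'$ in the first case. In the second case, $(V'V)^{-1/2}U'U(V'V)^{-1/2}$ has an eigenvalue above one. □

**Lemma B.2.** *The following are known.*

*(1) (Boucheron et al., 2013, Theorem 2.10.) If $W_1,\dots,W_n$ are i.i.d. with $\mathbb E|W|^q\le q!\,a^q$ for all integers $q\ge2$, then for $\ell>0$,*
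$$\mathbb P\big(|\mathbb E_nW-\mathbb EW|>2a\sqrt{\ell/n}+a\ell/n\big)\le2e^{-\ell}.$$

*(2) (Tropp, 2016, Theorem I.) Let $Y=\sum_iY_i$ be a sum of independent centered $d_1\times d_2$ random matrices. Let $v=\max\{\|\mathbb EYY'\|,\|\mathbb EY'Y\|\}$. For an absolute constant $C$,*
$$(\mathbb E\|Y\|^2)^{1/2}\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$
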